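# Dressed Blended Dynamics and a Computational Transition in Diffusively Coupled Quantum Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when diffusive coupling makes an open quantum network classically tractable. The network has $n$ qubits, swapped at gain $K_c$ along a graph with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. It is also driven by few-body Hamiltonian and dissipative terms of bounded strength per qubit, which may vary in time and have arbitrary range. The existing blended dynamics bound needs $K_c\lambda_2$ to dominate the norm of the whole generator, which grows with $n$. We first show that, for polynomially bounded swap rates, $K_c\lambda_2\ge n^\delta$ with any fixed $\delta>0$ suffices for a *dressed* blended dynamics of the same dimension $\binom{n+3}{3}$. From permutation-invariant initial states, it tracks the network in trace norm to any inverse-polynomial accuracy over any polynomial horizon. The construction also computes the reduced states in classical polynomial time, including from computational basis states. We then show that if $n^\delta$ eigenvalues satisfy $K_c\lambda_i\le n^{-\delta}$, open-loop three-body pulses make the network run arbitrary quantum circuits with polynomial overhead. On efficiently constructible vertex-transitive graphs of bounded degree the two regimes meet: predicting the mean qubit state passes from BQP-complete to polynomial time when $K_c$ crosses the squared diameter, up to factors $n^{\pm\delta}$.

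## 1 Introduction

Random swaps between neighboring qubits are the quantum counterpart of diffusive coupling. They drive a network toward a permutation-invariant state, and they underlie quantum gossip and consensus protocols [1, 2] as well as recent distributed solvers [3]. In classical networks, the joint effect of strong diffusive coupling and heterogeneous node dynamics is described by an averaged system, the blended dynamics [4, 5].

Wen, Ren, Wang, Shim and Shi [6] carried this theory to open quantum networks. They proved that, at large gain, the density operator follows a blended coherent dynamics on the permutation-invariant operators over any finite time window. Their aim was to understand which non-classical collective behaviors can emerge from diffusive coupling.

Their theorem also places a limit on such behaviors. The permutation-invariant operators form a space of dimension $O(n^3)$, on which a classical computer integrates the dynamics efficiently [7]. A sufficiently large gain therefore removes the computational power of the network. However, the sufficient gain in [6] is at least the norm of the network generator divided by the algebraic connectivity $\lambda_2$. For an extensive generator this is of order $n/\lambda_2$, and the requirement grows with the time horizon. This leaves a basic question: at what gain does a large network actually become classically tractable, and what can it do below that gain?

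Two lines of research come close to this question. The first is higher-order adiabatic elimination [8–10], whose usual error control requires the whole perturbation to be small compared with the dissipative gap. Linked-cluster expansions have been developed for extended Lindbladians [11], and rigorous local expansions exist for Hamiltonians whose unperturbed part is a sum of commuting terms [12, 13]. Swaps do not commute, and on a lattice their relaxation rate is far smaller than their local strength. The second line proves transitions to classical simulability at a critical noise rate or depth [14–16]. It relies on single-qubit noise that breaks entanglement. Swaps, in contrast, leave every symmetric state intact, including highly entangled ones.

In this paper, we locate the transition. We allow arbitrary time-varying few-body terms of bounded strength per qubit and polynomially bounded swap rates. For any fixed $\delta>0$, the results are as follows.

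- If $K_c\lambda_2\ge n^\delta$, a dressed blended dynamics tracks every permutation-invariant initial state in trace norm, to inverse-polynomial accuracy and for polynomial times (Theorem 1).
- Under the same condition, the few-qubit reduced states are computable in deterministic polynomial time. The initial state need only be symmetric within a bounded number of blocks (Theorem 2).
- If $K_c\lambda_{\lceil n^\delta\rceil}\le n^{-\delta}$, time-varying long-range three-body Hamiltonians implement arbitrary quantum circuits on $n^{\Omega(\delta)}$ logical qubits, without measurement or feedback (Theorem 3).
- On efficiently constructible vertex-transitive graphs of bounded degree, predicting the mean reduced state is BQP-complete for $K_c\le n^{-\delta}\mathrm{diam}^2$ and takes polynomial time for $K_c\ge n^{\delta}\mathrm{diam}^2$ (Theorem 4).

The dressing is a Schrieffer–Wolff transformation in the spirit of [8, 12, 13]. The main new estimate bounds each of its orders on an arbitrary weighted graph in terms of $K_c\lambda_2$ alone. We obtain it by reading the recursion along the random swaps as a martingale equation; related recursions for noncommutative cumulants appear in [17]. The computing scheme uses spin-wave qubits [18], geometric phase gates [19], amplification by squeezing [20, 21] and leakage cancellation [22]. The new point there is that the amplifier can be placed in the consensus mode, on which the swaps have no effect.

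Section 2 collects the background results and Section 3 specifies the network. Sections 4 and 5 treat the two sides of the transition, and Section 6 concludes. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Open Quantum Systems

We set $\hbar=1$. A Lindblad generator has the form $\rho\mapsto-\imath[\mathsf H,\rho]+\sum_l\mathcal D(\mathsf L_l)\rho$, where $\mathcal D(\mathsf L)\rho=\mathsf L\rho\mathsf L^\dagger-\frac12\{\mathsf L^\dagger\mathsf L,\rho\}$. Its propagators contract the trace norm $\|\cdot\|_1$, and their adjoints contract the operator norm. We write $\|\cdot\|_\diamond$ for the diamond norm and $\|V\|_{\rm cb}=\|V^*\|_\diamond$ for its dual.

For a permutation $\pi$, the superoperator $\mathcal U_\pi$ moves qubit $j$ to position $\pi(j)$. The projection $\mathcal P_*=\frac1{n!}\sum_\pi\mathcal U_\pi$ has rank $\binom{n+3}{3}$. Its range has one coordinate for each orbit of matrix units $|x\rangle\langle y|$. These orbits are the connected components of the induced graph in [2, 6].

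### 2.2 Graph Laplacians

Let $\mathrm G=(\mathbb V,\mathbb E)$ be a connected graph on $n$ nodes with weights $a_{jk}$. Its Laplacian $\mathsf Q$ is given by $\phi^\top\mathsf Q\phi=\sum_{\{j,k\}\in\mathbb E}a_{jk}(\phi(j)-\phi(k))^2$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We identify an edge $e$ with the transposition of its endpoints.

**Fact 1** (Caputo, Liggett and Richthammer [23]). In every unitary representation of the symmetric group, $\sum_ea_e(1-e)\ge\lambda_2$ on the orthogonal complement of the invariant vectors.

**Fact 2** (Lee, Oveis Gharan and Trevisan [24, Theorem 1.5]). For every $r\le n$, there are $r$ disjointly supported real unit vectors with $\phi^\top\mathsf Q\phi\le Cr^6\lambda_r$, where $C$ is absolute.

Fact 2 is stated in [24] for the normalized Laplacian. To get this form, attach a pendant node to each node by an edge of very large common weight, and restrict the resulting functions to $\mathbb V$.

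**Fact 3** ([25, Chapter 13]). A vertex-transitive graph with unit weights satisfies $\lambda_2\ge1/(2\,\mathrm{diam}^2)$.

### 2.3 A Martingale Inequality

**Fact 4** (Veraar and Yaroslavtsev [26, Theorem 1.1], for the space $\ell^q$). Let $1<p,q<\infty$. Let $M_i$ be finitely many real càdlàg martingales on $[0,\tau]$, for one filtration, with $M_i(0)=0$ and quadratic variations $[M_i]$. Then
$$
\Big\|\big(\sup_u|M_i(u)|+[M_i]_\tau^{1/2}\big)_i\Big\|_{L^p(\ell^q)}\le C_{p,q}\big\|(M_i(\tau))_i\big\|_{L^p(\ell^q)}.
$$

### 2.4 Notations

We put $\sigma_+=|1\rangle\langle0|=\sigma_-^\dagger$, and $\sigma^{(j)}$ acts on qubit $j$. The operator $\mathsf N_A=\sum_{j\in A}\sigma_+^{(j)}\sigma_-^{(j)}$ counts the excitations in $A\subset\mathbb V$, and $\mathsf N=\mathsf N_{\mathbb V}$. The reduced state of qubit $j$ is $\rho_j$, and $\bar\rho=\frac1n\sum_j\rho_j$. Expectation is denoted by $\mathbf E$. Constants $C$ may depend on parameters declared fixed, but not on $n$, the graph, the generator or time. The classes P and BQP refer to promise problems.

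## 3 Diffusively Coupled Few-Body Networks

With $\mathsf U_e$ the swap along the edge $e$, we consider the master equation
$$
\frac{d\rho}{dt}=\mathcal A(t)\rho+\sum_{e\in\mathbb E}\mu_e\,\mathcal D(\mathsf U_e)\rho,\qquad \mu_e=K_ca_e. \tag{1}
$$
Here $\mathcal D(\mathsf U_e)\rho=\mathsf U_e\rho\mathsf U_e-\rho$, and $\mathcal A(t)$ contains the Hamiltonian and the environmental dissipation. This is the model of [6] with time-varying terms allowed. As there, $\mathcal A$ need not respect the graph. To give the gain a scale, we normalize $\mathcal A$.

**Assumption 1.** For a fixed $w$, we have $\mathcal A(t)=\sum_{1\le|X|\le w}\mathcal A_X(t)$. Each $\mathcal A_X(t)$ is a piecewise constant Lindblad generator on the qubits in $X$, and $\sum_{X\ni j}\|\mathcal A_X(t)\|_\diamond\le1$ for all $j$ and $t$.

After rescaling time, this covers bounded short-range lattice models as well as mean-field models.

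## 4 Emergence of Classically Tractable Behaviors

In this section we work under the following condition on the gain.

**Assumption 2.** For fixed $\delta>0$ and $c\ge1$, we have $K_c\lambda_2\ge n^\delta$ and $\sum_e\mu_e\le n^c$.

In this regime each qubit is close to consensus, but the $n$ small deviations can add up to a large deviation of the whole state. We keep them in an exponent.

### 4.1 Interactions

An *interaction* is a family $V=(V_X)_{X\subset\mathbb V}$, where $V_X$ is a superoperator on the qubits in $X$. It acts on operators as $\sum_XV_X$. Interactions form a finite-dimensional algebra with product $(VW)_Z=\sum_{X\cup Y=Z}V_XW_Y$ and unit supported at $X=\emptyset$. The *degree* of $V$ is the largest $|X|$ with $V_X\ne0$. We use the total and local norms
$$
|V|=\sum_X\|V_X\|_\diamond,\qquad \|V\|=\max_j\sum_{X\ni j}\|V_X\|_\diamond .
$$
The total norm is submultiplicative, and $|V|\le n\|V\|$ when $V_\emptyset=0$.

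Permutations act by the automorphisms $(V^\pi)_{\pi(X)}=\mathcal U_\pi V_X\mathcal U_\pi^{-1}$. We write $\overline V$ for the average of $V^\pi$ over $\pi$, and
$$
\nabla_eV=V^e-V,\qquad \mathcal QV=\sum_e\mu_e\nabla_eV,\qquad \mathrm{ad}_VW=[V,W].
$$

### 4.2 Dressed Blended Dynamics

We look for an approximate solution $\tilde\rho=e^{S(t)}\rho_{\rm b}(t)$, where $\rho_{\rm b}$ is permutation invariant and $\dot\rho_{\rm b}=B\rho_{\rm b}$. Write $S=\sum_{l=1}^Lz^lS_l$ and $B=\sum_{l=1}^Lz^lB_l$. The bookkeeping parameter $z$ equals $1$ unless stated otherwise. Since $\mathcal U_ee^S\rho_{\rm b}=e^{S^e}\rho_{\rm b}$, the operator $\tilde\rho$ satisfies (1) with an additional term $R\tilde\rho$ on the right, where
$$
R=(\partial_te^S)e^{-S}+e^SBe^{-S}-z\mathcal A-\sum_e\mu_e\big(e^{S^e}e^{-S}-1\big). \tag{2}
$$

Let $\varphi(x)=(e^x-1)/x$. In the Dyson expansion
$$
e^{S+W}e^{-S}=1+\sum_{r\ge1}\int_{0<u_1<\dots<u_r<1}(e^{u_1\mathrm{ad}_S}W)\cdots(e^{u_r\mathrm{ad}_S}W)\,du, \tag{3}
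$$
the term $r=1$ equals $\varphi(\mathrm{ad}_S)W$. Hence, as power series in $z$,
$$
\varphi(\mathrm{ad}_S)^{-1}R=\dot S-\mathcal QS+B-G-\sum_e\mu_eJ_e,
$$
where
$$
G=B+\varphi(\mathrm{ad}_S)^{-1}\big(z\mathcal A-e^{\mathrm{ad}_S}B\big),\qquad
J_e=\varphi(\mathrm{ad}_S)^{-1}\big(e^{S^e}e^{-S}-1\big)-\nabla_eS. \tag{4}
$$
The coefficients $G_l$ and $J_{e,l}$ of $z^l$ involve only $\mathcal A$ and the $S_i,B_i$ with $i<l$. The following recursion therefore makes $R=O(z^{L+1})$.

**Definition 1 (Dressed Blended Dynamics).** For $l=1,\dots,L$, let $S_l(0)=0$ and
$$
F_l=G_l+\sum_e\mu_eJ_{e,l},\qquad B_l=\overline{F_l},\qquad \dot S_l=\mathcal QS_l+F_l-B_l. \tag{5}
$$
For a permutation-invariant $\rho(0)$, the dressed blended dynamics of order $L$ is
$$
\dot\rho_{\rm b}=B(t)\rho_{\rm b},\qquad \rho_{\rm b}(0)=\rho(0). \tag{6}
$$

The leading term $B_1=\overline{\mathcal A}$ generates the blended coherent dynamics of [6]. At every order, (6) evolves in the same space of dimension $\binom{n+3}3$. We do not claim that $\rho_{\rm b}$ stays positive.

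### 4.3 Tracking over Polynomial Horizons

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\rho(0)$ be permutation invariant, and fix $L$. For all sufficiently large $n$ and all $t\ge0$, we have $\|S(t)\|\le2n^{-\delta/2}$ and*
$$
\big\|\rho(t)-e^{S(t)}\rho_{\rm b}(t)\big\|_1\le\exp\!\big(Ct\,n^{c-\delta L/2}\big)-1 .
$$
*In particular, if $L\ge(6c+2)/\delta$, the error is at most $n^{-c}$ for all $t\le n^c$.*

The proof is in Appendix A. Since $c$ can be increased freely, every polynomial horizon and accuracy is covered. No stability of the blended dynamics is assumed, and the estimate concerns the entire $n$-qubit state.

**Example 1.** Take a ring with $\mathcal A=\sum_jh_j\mathcal Z_j$, where $\mathcal Z_j=-\frac\imath2[\sigma_z^{(j)},\cdot\,]$ and $h_j=\cos(2\pi j/n)$. Then $B_1=0$, so the first-order blended dynamics does not move. As $t\to\infty$, (5) gives $S_1\to\mathcal A/(K_c\lambda_2)$. Since $F_2=\frac12\sum_e\mu_e(\nabla_eS_1)^2$,
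$$
B_2\to\frac{n}{2(n-1)K_c\lambda_2}\Big(\sum_j\mathcal Z_j^2-\frac1n\Big(\sum_j\mathcal Z_j\Big)^2\Big).
$$
This term dephases $\bar\rho$ at rate $1/(2K_c\lambda_2)$, so it acts well within the horizon of Theorem 1. $\square$

### 4.4 Classical Simulation

Call a state *$r$-block symmetric* if $\mathbb V$ is partitioned into at most $r$ blocks and the state is invariant under permutations within each block. Such a state is specified by at most $(n+1)^{3r}$ numbers. Product states with at most $r$ distinct factors are examples. In particular, computational basis states are $2$-block symmetric.

**Theorem 2.** *Fix $w,\delta,c,r$. There is a deterministic polynomial-time algorithm with the following behavior. Its input is a rational description of a network satisfying Assumptions 1 and 2, an $r$-block symmetric initial state, and a time $T\le n^c$. It outputs $\mathcal P_*\rho(T)$ and all reduced states of $\rho(T)$ on at most $w$ qubits, each within $n^{-c}$ in trace norm.*

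The proof is in Appendix B. The degree of the polynomial grows as $\delta\to0$.

## 5 Emergence of Universal Quantum Behaviors

We now show that, when many Laplacian modes are slow, the network retains the full power of quantum computation.

### 5.1 Computing in the Slow Modes

Let $\phi_1,\dots,\phi_m$ be real unit vectors with disjoint supports $A_1,\dots,A_m$, and put $\mathsf b_i^\dagger=\sum_j\phi_i(j)\sigma_+^{(j)}$. We encode $m$ logical qubits by the isometry
$$
\Phi|x_1\cdots x_m\rangle=(\mathsf b_1^\dagger)^{x_1}\cdots(\mathsf b_m^\dagger)^{x_m}|0^n\rangle. \tag{7}
$$
Circuits are built from $X$ rotations, $Z$ rotations and controlled-$Z$ gates.

**Theorem 3.** *Fix $0<\delta\le1$. Let $n$ be sufficiently large, let $K_c\lambda_{\lceil n^\delta\rceil}\le n^{-\delta}$, and let $m\le n^{\delta/400}$. There is an encoding (7) with the following property. For every $m$-qubit circuit $\mathsf V$ of at most $m$ gates, there are a time $T\le n$ and a purely Hamiltonian $\mathcal A(t)$, satisfying Assumption 1 with $w=3$, such that*
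$$
\big\|\rho(T)-\Phi\mathsf V|\psi\rangle\langle\psi|\mathsf V^\dagger\Phi^\dagger\big\|_1\le Cn^{-\delta/80}
$$
*for every initial state $\rho(0)=\Phi|\psi\rangle\langle\psi|\Phi^\dagger$.*

The proof is in Appendix C. The difficulty is speed. A slow mode may be spread over nearly all the qubits, and a direct interaction between two such excitations then has strength of about $1/n$. The available lifetime is only a small power of $n$. We instead couple the excitation number to the collective spin, and amplify this coupling by squeezing for a time $O(\log n)$. The squeezing commutes with every swap, so it does not increase the loss rate.

### 5.2 The Critical Gain

Consider a family of connected vertex-transitive graphs with unit weights and bounded degree, each with a rational, polynomially bounded gain. Call the family *efficient* if, for every $n'$, a member with at least $n'$ nodes and its gain can be constructed in time polynomial in $n'$.

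An instance of the *mean-state problem* consists of a member of the family, a rational $\mathcal A(t)$ satisfying Assumption 1 with $w=3$, a computational basis state $\rho(0)$, and a time $T\le n$. The task is to decide between
$$
\mathrm{tr}\big(\sigma_x\bar\rho(T)\big)\le\gamma_0/2\qquad\text{and}\qquad \mathrm{tr}\big(\sigma_x\bar\rho(T)\big)\ge3\gamma_0/2,
$$
given that one of them holds. Here $\gamma_0>0$ is an absolute constant chosen in the proof.

**Theorem 4.** *Fix $\delta>0$ and an efficient family as above.*

1. *If $K_c\ge n^{\delta}\,\mathrm{diam}^2$ throughout the family, the mean-state problem is in P.*
2. *If $K_c\le n^{-\delta}\,\mathrm{diam}^2$ throughout the family, it is BQP-complete, even for Hamiltonian $\mathcal A$ and initial state $|0^n\rangle$.*

The proof is in Appendix D. Thus, unless P $=$ BQP, no efficiently computable reduced model predicts the average qubit for all such networks below the critical gain, even to a fixed constant accuracy.

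**Example 2.** On a $d$-dimensional torus with $K_c$ of order $n^\alpha$, the problem is BQP-complete for $\alpha<2/d$ and in P for $\alpha>2/d$. A ring is therefore universal at $K_c=n^{1.99}$ and classically tractable at $K_c=n^{2.01}$. For an extensive generator on the ring, the sufficient gain in [6] is at least of order $n^3$. On vertex-transitive expanders the critical exponent is $0$. $\square$

## 6 Conclusion

The dimension reduction behind quantum blended dynamics persists, after a few-body dressing, down to gains $n^\delta/\lambda_2$. On bounded-degree vertex-transitive graphs this is the true exponent for efficient prediction, unless P $=$ BQP, because polynomially smaller gains allow universal quantum computation.

Several questions remain open. We have not resolved the window $K_c\lambda_2=n^{o(1)}$, nor graphs with only a few slow modes, which satisfy neither spectral condition. Our hardness proof uses time-varying, long-range three-body terms, and the transition may lie elsewhere for time-invariant or nearest-neighbor generators. Finally, Theorems 1 and 2 do not cover arbitrary initial states.

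## Appendix A. Proof of Theorem 1

We prove a more general estimate, which is also needed in Appendix B. The graph may now be disconnected. Let $\Gamma$ be the group generated by its edge transpositions, and let the bar in (5) denote the average over $\Gamma$. The norm $\|V_X\|$ of a component may be either $\|\cdot\|_\diamond$ or $\|\cdot\|_{\rm cb}$. We let $\mathcal A$ be any piecewise constant interaction of degree at most $w$ with $\|\mathcal A\|\le1$, and we allow nonzero initial values $S_l(0)$. All these data vanish at $X=\emptyset$.

Put $\theta=n^{-\delta}$ and $D=wL$. For a nonnegative random variable $\xi$, write $\xi\prec\theta^l$ if
$$
\|\xi\|_{L^p}\le C_{p,\epsilon}\,n^\epsilon\theta^l\qquad\text{for all }p<\infty\text{ and }\epsilon>0.
$$
By Hölder's inequality, such bounds can be multiplied.

**Proposition 1.** *Suppose that $\sum_e\mu_e\le n^c$ and that every nonzero eigenvalue of $K_c\mathsf Q$ is at least $n^\delta$. Suppose that $S_l(0)$ has degree at most $wl$ and $\|S_l(0)\|\prec\theta^l$. Then the solution of (5) satisfies $\sup_t\|S_l(t)\|\prec\theta^l$. Moreover, for large $n$,*
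$$
\|S(t)\|\le2n^{-\delta/2},\qquad |R(t)|\le Cn^{c-\delta L/2}.
$$

### A.1 Algebraic estimates

Only overlapping components contribute to a commutator, so
$$
|\mathrm{ad}_VW|\le2\deg(W)\,\|V\|\,|W|,\qquad\text{and also}\qquad|\nabla_eV|\le4\|V\|. \tag{8}
$$
Suppose that $V,W$ have degree at most $D$ and $\|V\|\le1/(4D)$. Then (8) gives $|\mathrm{ad}_V^iW|\le i!\,2^{-i}|W|$. Together with (3), this yields
$$
|e^{u\,\mathrm{ad}_V}W|\le2|W|\quad(0\le u\le1),\qquad|e^{V+W}e^{-V}-1|\le e^{2|W|}-1. \tag{9}
$$

We next record the form of the terms in (4). All linear combinations below have a bounded number of terms and universal coefficients.

- **(G)** $G_l$ is a combination of terms $\mathrm{ad}_{S_{i_1}}\cdots\mathrm{ad}_{S_{i_s}}\mathcal A$ with $i_1+\dots+i_s=l-1$, and terms $\mathrm{ad}_{S_{i_1}}\cdots\mathrm{ad}_{S_{i_s}}B_{i_0}$ with $s\ge1$ and $i_0+\dots+i_s=l$.
- **(J)** $J_{e,l}$ is a combination of products of **at least two** factors. Each factor has the form $\mathrm{ad}_{S_{i_1}}\cdots\mathrm{ad}_{S_{i_s}}\nabla_eS_{i_0}$, and all indices in the product sum to $l$.

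Property (J) holds because the term $r=1$ of (3) cancels in (4) and $\mathrm{ad}_S$ is a derivation. By induction, $S_l$, $B_l$ and $F_l$ have degree at most $wl$ and vanish at $\emptyset$.

### A.2 Following the swaps

Interactions of degree at most $D$ that vanish at $\emptyset$ form a unitary representation of $\Gamma$, with the Hilbert–Schmidt inner product on each component. This Hilbert norm and $\|\cdot\|$ agree up to polynomial factors. Apply Fact 1 to each connected component of the graph; the corresponding generators commute. We obtain
$$
\|e^{u\mathcal Q}(V-\overline V)\|\le Cn^{D+1}e^{-u/\theta}\|V-\overline V\|. \tag{10}
$$
Choose $\tau_0=C\theta\log n$ so that the prefactor is at most $1/2$ at $u=\tau_0$.

Fix $t$ and put $\tau=\min(t,\tau_0)$. Let $(\pi_u)_{0\le u\le\tau}$ start at the identity and jump from $\pi$ to $\pi e$ at rate $\mu_e$. For a time-dependent interaction, put $\hat V(u)=V(t-u)^{\pi_u}$. At a jump time $u$ with edge $e$, put
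$$
\hat e_u=\pi_{u-}(e),\qquad \hat J_l(u)=J_{e,l}(t-u)^{\pi_{u-}}.
$$
The jump of $\hat S_i$ at that time is
$$
\Delta\hat S_i(u)=(\nabla_eS_i(t-u))^{\pi_{u-}}=\nabla_{\hat e_u}\hat S_i(u-). \tag{11}
$$

We use four pathwise norms, in which the norm in time is taken *inside* the sum over supports:
$$
[\![V]\!]_\infty=\max_j\sum_{X\ni j}\sup_u\|V_X(u)\|,\qquad
[\![V]\!]_{\rm int}=\max_j\sum_{X\ni j}\int_0^\tau\|V_X(u)\|\,du,
$$
$$
[\![V]\!]_k=\max_j\sum_{X\ni j}\Big(\sum_{\text{jumps }u}\|V_X(u)\|^k\Big)^{1/k},\qquad k=1,2.
$$
For interactions of degree at most $D$, each of them satisfies
$$
[\![\mathrm{ad}_VW]\!]_\bullet\le4D\,[\![V]\!]_\infty[\![W]\!]_\bullet, \tag{12}
$$
where $V$ is evaluated at $u-$ in the jump norms. Indeed, a contributing pair $X,Y$ overlaps, and one of the two sets contains $j$. Sum first over the other set, which must contain one of at most $D$ given nodes.

### A.3 The induction

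We prove by induction on $l$, uniformly in $t$, that
$$
[\![\hat S_l]\!]_\infty+[\![\Delta\hat S_l]\!]_2+[\![\hat B_l]\!]_{\rm int}\prec\theta^l. \tag{13}
$$
Assume (13) for all indices below $l$. For $l=1$ nothing is assumed.

*Step 1: the terms (G).* We have $[\![\hat{\mathcal A}]\!]_{\rm int}\le\tau\prec\theta$. Hence (G) and (12) give $[\![\hat G_l]\!]_{\rm int}\prec\theta^l$.

*Step 2: the terms (J).* Consider one product $W^1\cdots W^r$ in $\hat J_l$, where $r\ge2$ and $W^a$ has total index $l_a$. By (12), $[\![W^a]\!]_2\prec\theta^{l_a}$.

By (11), the components of $\Delta\hat S_i(u)$ vanish unless they meet $\hat e_u$. The same is then true of each $W^a(u)$. Also, $\Delta\hat S_i(u)$ changes sign under the transposition $\hat e_u$. For either endpoint $y\in\hat e_u$, it follows that
$$
|\Delta\hat S_i(u)|\le2\sum_{X\ni y}\|\Delta\hat S_{i,X}(u)\|.
$$
Minkowski's inequality gives $\big(\sum_{u:\,y\in\hat e_u}|\Delta\hat S_i(u)|^2\big)^{1/2}\le2[\![\Delta\hat S_i]\!]_2$ for every $y$. Using (8), we conclude that
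$$
d_a:=\max_y\Big(\sum_{u:\,y\in\hat e_u}|W^a(u)|^2\Big)^{1/2}\prec\theta^{l_a}.
$$
In particular, $|W^a(u)|\le d_a$ at every jump.

If a union of supports contains $j$, then one of the supports does. Therefore
$$
\begin{aligned}
[\![W^1\cdots W^r]\!]_1&\le\max_j\sum_a\sum_{X\ni j}\sum_{y\in X}\sum_{u:\,y\in\hat e_u}\|W^a_X(u)\|\prod_{b\ne a}|W^b(u)|\\
&\le D\sum_a[\![W^a]\!]_2\prod_{b\ne a}d_b .
\end{aligned}
$$
The last step is Cauchy–Schwarz in $u$, and it uses $r\ge2$. Thus $[\![\hat J_l]\!]_1\prec\theta^l$, however many jumps occur.

*Step 3: the blended term.* For a connected component $\Omega$ of the graph, let
$$
\|V\|_\Omega=|\Omega|^{-1}\sum_{y\in\Omega}\sum_{X\ni y}\|V_X\|.
$$
This seminorm is $\Gamma$-invariant. For $j\in\Omega$ we have $\sum_{X\ni j}\|B_{l,X}\|\le\|F_l\|_\Omega$, and $\hat B_l(u)=B_l(t-u)$. Since edge $e$ rings at rate $\mu_e$,
$$
\int_0^\tau\|F_l(t-u)\|_\Omega\,du\le\mathbf E\Big(\int_0^\tau\|\hat G_l\|_\Omega\,du+\sum_u\|\hat J_l(u)\|_\Omega\Big)\le\mathbf E\big([\![\hat G_l]\!]_{\rm int}+[\![\hat J_l]\!]_1\big).
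$$
Hence $[\![\hat B_l]\!]_{\rm int}\prec\theta^l$. We have shown that
$$
v:=[\![\hat G_l]\!]_{\rm int}+[\![\hat B_l]\!]_{\rm int}+[\![\hat J_l]\!]_1\prec\theta^l.
$$

*Step 4: the size of $S_l$.* Define
$$
Z(u)=\int_0^u(\hat G_l-\hat B_l)\,du'+\sum_{u'\le u}\hat J_l(u'),\qquad M(u)=\hat S_l(u)-S_l(t)+Z(u).
$$
By (5), Dynkin's formula and compensation of the jump sum, $M$ is a martingale with $M(0)=0$. It has all moments, because the number of jumps is Poisson. Taking expectations gives
$$
S_l(t)=e^{\tau\mathcal Q}S_l(t-\tau)+\mathbf EZ(\tau).
$$
The average $\overline{S_l}$ is constant in time by (5). For $t\ge\tau_0$, (10) yields
$$
\|S_l(t)-\overline{S_l}\|\le\tfrac12\|S_l(t-\tau_0)-\overline{S_l}\|+\mathbf Ev.
$$
For $t\le\tau_0$, the left side is at most $2\|S_l(0)\|+\mathbf Ev$. Iterating gives $\sup_t\|S_l(t)\|\prec\theta^l$, and consequently $\|M(\tau)\|\prec\theta^l$.

*Step 5: the pathwise norms.* Fix $j$ and apply Fact 4 to the real coordinates of all $M_X$ with $X\ni j$. There are at most $Cn^D$ of them, so passing between $\ell^1$ and $\ell^q$ costs a factor $Cn^{D(1-1/q)}$. Taking the maximum over $j$ costs $n^{1/p}$. Choosing $q$ close to $1$ and $p$ large, we get
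$$
[\![M]\!]_\infty+[\![\Delta M]\!]_2\prec\theta^l.
$$
Both $[\![Z]\!]_\infty$ and $[\![\Delta Z]\!]_2$ are at most $v$. This proves (13).

### A.4 The residual

Put $\vartheta=n^{-\delta/2}$. For large $n$ we now have $\|S_l(t)\|\le\vartheta^l$ for all $l\le L$, so $\|S(t)\|\le2\vartheta$. We also have $|\mathcal A|\le n$. Induction using (G), (J), (5) and (8) gives
$$
|F_l|+|B_l|+|\dot S_l|\le Cn^c\vartheta^{l-1}.
$$
On the circle $|z|=1/(8D\vartheta)$ we have $\|S\|\le1/(4D)$. There (2) and (9) give $|R|\le Cn^c/\vartheta$. The function $R$ is entire in $z$ and vanishes to order $L+1$ at $0$. By the Schwarz lemma, its value at $z=1$ satisfies $|R|\le Cn^c\vartheta^L$. This proves Proposition 1.

For Theorem 1, let $\varepsilon(t)=\|e^{S(t)}\rho_{\rm b}(t)-\rho(t)\|_1$. The propagators of (1) are contractions, so Duhamel's formula gives
$$
\varepsilon(t)\le\int_0^t|R(s)|\,(1+\varepsilon(s))\,ds.
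$$
Grönwall's inequality completes the proof. $\blacksquare$

## Appendix B. Proof of Theorem 2

Bounded values of $n$ can be handled directly, so let $n$ be large. Let $\Gamma_0$ be the group of permutations preserving each block of the initial state.

*Observables.* We compute $\mathrm{tr}(O\rho(T))$, to any prescribed inverse-polynomial accuracy, for two kinds of $O$. Each has the form $e^{S(0)}\omega(0)$ with $\omega(0)$ permutation invariant.

- If $O$ is permutation invariant with norm at most $1$, take $S(0)=0$ and $\omega(0)=O$.
- If $P\neq\mathsf I$ is a Pauli string on at most $w$ qubits, take $O=e^{\theta P}=\cosh\theta+P\sinh\theta$. Here $\omega(0)=\mathsf I$, the interaction $S_1(0)$ is left multiplication by $\theta P$, and $S_l(0)=0$ for $l>1$.

Since $\theta=n^{-\delta}$, the second kind determines the reduced states. For the first kind, the approximation below is linear in $O$, so it determines $\mathcal P_*\rho(T)$ in trace norm by duality.

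*Two stages.* For $0\le s\le T$, evolve $O(s)$ from $O$ by the adjoint equation
$$
\dot O=\mathcal A(T-s)^*O+\sum_e\mu_e(\mathcal U_eO-O).
$$
For $T\le s\le T+1$, continue with $\mathcal A=0$ and with a complete graph on each block, all rates being $n^\delta$. Both stages contract the operator norm. Since $\rho(0)$ is $\Gamma_0$-invariant,
$$
\mathrm{tr}(O\rho(T))=\mathrm{tr}\big(O(T+1)\rho(0)\big).
$$

Run (5) through both stages with the $S_l$ continuous, using the norm $\|\cdot\|_{\rm cb}$. The group $\Gamma$ is the full symmetric group in the first stage and $\Gamma_0$ in the second. After enlarging $c$, Proposition 1 applies to the first stage and then to the second. Given an inverse polynomial $\eta$, a constant order $L$ therefore ensures $\int_0^{T+1}|R|\,ds\le\eta$.

In the second stage $F_1=0$. For $l>1$, every term of $F_l$ contains a factor $B_i$ or $\nabla_eS_i$ with $i<l$. Induction with (10) gives
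$$
|S_l(s)-\overline{S_l}|+|B_l(s)|\le n^{O(1)}e^{-(s-T)/(2\theta)}.
$$
Thus $S(T+1)$ is $\Gamma_0$-invariant up to a superpolynomially small error.

*Stability under rounding.* Let $B^\circ(s)$ be piecewise constant and invariant under the group of its stage. Let $S^\circ$ be $\Gamma_0$-invariant. Suppose that both have degree at most $D$ and
$$
\int_0^{T+1}|B^\circ-B|\,ds+|S^\circ-S(T+1)|\le\eta. \tag{14}
$$
Solve $\dot\omega=B^\circ\omega$. Then $e^S\omega$ satisfies the equation for $O(s)$ with residual $R+e^S(B^\circ-B)e^{-S}$. By (9) and the Grönwall argument of Appendix A.4, it ends within $C\eta$ of $O(T+1)$. The second estimate in (9) then gives
$$
\big\|e^{S^\circ}\omega(T+1)-O(T+1)\big\|\le C\eta.
$$

*Computing the coefficients.* The system (5) has $O(n^D)$ unknowns. Apply Euler's method with step at most $h$, on a grid containing the switching times, and round to total norm $h^2$ at each step. If $h\sum_e\mu_e\le1$, then $\mathrm{id}+h\mathcal Q$ contracts $|\cdot|$. The source $F_l-B_l$ depends only on lower orders, with a polynomial Lipschitz constant near the exact solution. Hence the errors $\varepsilon_l$ satisfy
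$$
\varepsilon_l\le\mathrm{poly}\cdot\Big(h+\sum_{i<l}\varepsilon_i\Big).
$$
Since $L$ is constant, an inverse-polynomial $h$, followed by group averaging, achieves (14). Averaging a component on $X$ only requires summing over the injections of $X$ into $\mathbb V$ induced by the group.

*Computing the observable.* The $\Gamma_0$-invariant operators have a basis of at most $(n+1)^{3r}$ averaged matrix units. An invariant interaction of degree at most $D$ commutes with this averaging, and it maps a matrix unit to a combination of polynomially many matrix units. Its matrix in this basis is therefore computable in polynomial time. For $B^\circ$ and $S^\circ$, that matrix has polynomial norm.

So $e^{S^\circ}\omega(T+1)$ is obtained from polynomially many exponentials of such matrices. Intermediate values may be as large as $2^{\rm poly}$, but Taylor series with polynomially many terms and bits evaluate them to accuracy $2^{-\rm poly}$. Pairing the result with $\rho(0)$ is a sum over orbits. $\blacksquare$

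## Appendix C. Proof of Theorem 3

Put $\nu=n^{-\delta/10}$, so that $m\le\nu^{-1/40}$. Apply Fact 2 with $r=\lfloor n^{\delta/8}\rfloor$. At least half of the resulting supports have size at most $2n/r$. For large $n$ we can therefore choose the vectors in (7) so that
$$
|A_i|\le\nu n,\qquad K_c\,\phi_i^\top\mathsf Q\phi_i\le\nu. \tag{15}
$$
Only (15) is used below.

All our Hamiltonians will be at most three-body, with strength per qubit bounded by an absolute constant. Dividing them by that constant and stretching time gives Assumption 1, and changes the estimates only by constant factors.

### C.1 Reference paths

Let $\mathsf K=\sum_e\mu_e(\mathsf I-\mathsf U_e)\ge0$, and call $\langle\psi,\mathsf K\psi\rangle$ the *energy* of $\psi$. A *reference path* is a piecewise smooth vector $\psi(t)$, with jumps allowed. Its *defect* for the Hamiltonian $\mathsf H(t)$ is $\int\|\dot\psi+\imath\mathsf H\psi\|\,dt$ plus the sum of the norms of its jumps.

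**Lemma 1.** *Let a reference path have unit endpoints, defect $\alpha$ and time-integrated energy $\beta$. If $\rho(0)=|\psi(0)\rangle\langle\psi(0)|$, then $\|\rho(T)-|\psi(T)\rangle\langle\psi(T)|\|_1\le8\alpha+4\sqrt\beta$.*

*Proof.* We have $\mathcal D(\mathsf U_e)=\mathcal D(\mathsf I-\mathsf U_e)$ and $(\mathsf I-\mathsf U_e)^2=2(\mathsf I-\mathsf U_e)$. Expanding (1) in the completely positive jump terms gives $\rho\ge|\chi\rangle\langle\chi|$, where $\dot\chi=-(\imath\mathsf H+\mathsf K)\chi$ and $\chi(0)=\psi(0)$. For $x=\chi-\psi$,
$$
\begin{aligned}
\frac d{dt}\|x\|^2&\le-2\langle x,\mathsf Kx\rangle-2\,\mathrm{Re}\langle x,\mathsf K\psi\rangle+2\|x\|\,\|\dot\psi+\imath\mathsf H\psi\|\\
&\le\tfrac12\langle\psi,\mathsf K\psi\rangle+2\|x\|\,\|\dot\psi+\imath\mathsf H\psi\|.
\end{aligned}
$$
Including the jumps, $\varepsilon=\sup_t\|x\|$ satisfies $\varepsilon^2\le\beta/2+2\alpha\varepsilon$. Hence $\varepsilon\le2\alpha+\sqrt\beta$. At time $T$, both $\|\rho-|\chi\rangle\langle\chi|\|_1=1-\|\chi\|^2$ and $\||\chi\rangle\langle\chi|-|\psi\rangle\langle\psi|\|_1$ are at most $2\varepsilon$. $\square$

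Let $\mathcal C$ be the range of $\Phi$. Call a vector *tame* if it equals $\psi+\mathsf b_i^\dagger\psi'$ for some $i$ and some $\psi,\psi'\in\mathcal C$ of norm at most $2$.

**Lemma 2.** *A tame vector has energy at most $Cm^2\nu$.*

*Proof.* Identify the qubit space with the part of the bosonic Fock space over $\mathbb C^n$ in which no site is doubly occupied. The projection onto this part commutes with permutations. On Fock space, the transposition $e=\{j,k\}$ acts as $(-1)^{\mathsf n_e}$, where $\mathsf n_e$ counts the bosons in the antisymmetric mode of sites $j$ and $k$. Hence
$$
0\le\sum_e\mu_e\big(1-(-1)^{\mathsf n_e}\big)\le\sum_e2\mu_e\mathsf n_e,
$$
and the right side is the second quantization of $K_c\mathsf Q$.

A tame vector is the projection of a bosonic vector of bounded norm with at most $m+1$ particles, all in the span of the $\phi_i$. By (15), the compression of $K_c\mathsf Q$ to this span has trace, and hence norm, at most $m\nu$. $\square$

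The same identification shows that, for a unit vector $\phi$ supported in $A$,
$$
\Big\|\sum_j\phi(j)\sigma_\pm^{(j)}\psi\Big\|\le\|(\mathsf N_A+1)^{1/2}\psi\|. \tag{16}
$$

### C.2 An amplifier in the consensus mode

Define
$$
\mathsf q=\frac1{\sqrt n}\sum_j\sigma_x^{(j)},\qquad\mathsf p=\frac1{\sqrt n}\sum_j\sigma_y^{(j)},\qquad\mathsf H_0=\tfrac14\{\mathsf q,\mathsf p\},\qquad\mathsf W_s=e^{-\imath s\mathsf H_0}.
$$
These operators commute with every swap, and $[\mathsf q,\mathsf p]=2\imath(1-2\mathsf N/n)$. Let $f(l)=(l+2)(l+4)(l+6)$ and $\|\psi\|_+=\|f(\mathsf N)^{1/2}\psi\|$. Tame vectors satisfy $\|\psi\|_+\le Cm^{3/2}$.

We have $\mathsf H_0=\frac\imath2(\mathsf b^{\dagger2}-\mathsf b^2)$ with $\mathsf b=n^{-1/2}\sum_j\sigma_-^{(j)}$. By (16), its block from $\mathsf N=l$ to $\mathsf N=l+2$ has norm at most $(l+2)/2$. Also $(l+2)(f(l+2)-f(l))=6f(l)$. If $y_l$ is the norm of the part of $\mathsf W_s\psi$ with $\mathsf N=l$, it follows that
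$$
\Big|\frac d{ds}\sum_lf(l)y_l^2\Big|\le6\sum_lf(l)y_ly_{l+2}\le6\sum_lf(l)y_l^2.
$$
The same computation applies to $\mathsf q$ and $\mathsf p$, whose blocks have norm at most $\sqrt{l+1}$. Thus
$$
\|\mathsf W_s\psi\|_+\le e^{3|s|}\|\psi\|_+,\qquad\|e^{\imath a\mathsf q}\psi\|_+,\ \|e^{\imath a\mathsf p}\psi\|_+\le e^{C|a|}\|\psi\|_+. \tag{17}
$$

Let $e^s=\gamma\sqrt n\ge1$ and $\tilde{\mathsf q}=e^{-s}\mathsf W_s^\dagger\mathsf q\mathsf W_s$. Since $\imath[\mathsf H_0,\mathsf q]=\mathsf q-\{\mathsf q,\mathsf N\}/n$, (17) gives
$$
\|(\tilde{\mathsf q}-\mathsf q)\psi\|\le\frac Cn\int_0^se^{-u}\|\mathsf W_u\psi\|_+\,du\le C\gamma^2\|\psi\|_+, \tag{18}
$$
with $C$ absolute. The same holds for $\mathsf p$ with $\mathsf H_0$ replaced by $-\mathsf H_0$.

Finally,
$$
e^{\imath b\mathsf p}\,\mathsf q\,e^{-\imath b\mathsf p}=\mathsf q+2b-\frac4n\int_0^be^{\imath u\mathsf p}\mathsf Ne^{-\imath u\mathsf p}\,du. \tag{19}
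$$
For bounded real $a$ and $b$, Duhamel's formula and (17) therefore give
$$
\big\|\big(e^{\imath b\mathsf p}e^{\imath a\mathsf q}e^{-\imath b\mathsf p}e^{-\imath a\mathsf q}-e^{2\imath ab}\big)\psi\big\|\le C\|\psi\|_+/n. \tag{20}
$$

### C.3 A fast nonlinear gate

**Lemma 3.** *Let $A$ be one support $A_i$ or a union of two. There is a pulse sequence of duration at most $C\nu^{-1/4}$ with the following property. If $\psi_0,\psi_1,\psi_2$ are tame and $\mathsf N_A\psi_l=l\psi_l$, there is a reference path from $\psi_0+\psi_1+\psi_2$ to $\psi_0+\psi_1-\psi_2$. Its defect is at most $Cm^4\nu^{1/2}$, and its energy is always at most $Cm^2\nu$.*

*Proof.* We replace $\mathsf N_A$ by an operator that commutes with $\mathsf q$, $\mathsf p$ and $\mathsf N$:
$$
\mathsf M_A=\frac1n\sum_{j\in A,\,k\notin A}(\mathsf I-\mathsf U_{jk}).
$$
Here $\mathsf U_{jk}$ swaps qubits $j$ and $k$. With $\Sigma_A^\pm=\sum_{j\in A}\sigma_\pm^{(j)}$,
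$$
\mathsf M_A-\mathsf N_A=\frac{|A|}n(\mathsf N_{A^c}-\mathsf N_A)-\frac2n\mathsf N_A\mathsf N_{A^c}-\frac1n\big(\Sigma_A^+\Sigma_{A^c}^-+\Sigma_A^-\Sigma_{A^c}^+\big).
$$
By (15) and (16), this has norm at most $Cm^2\sqrt\nu$ on the subspace $\mathsf N\le m+1$. Hence
$$
\|(\mathsf M_A-l)\psi_l\|_+\le Cm^4\sqrt\nu. \tag{21}
$$

Take $\gamma=\nu^{1/4}$ in (18). A *conditional displacement* along $\mathsf q$, by a bounded amount $a$, consists of three pulses:

1. apply $\mathsf H_0$ for time $s$;
2. apply $\mathrm{sgn}(a)\,\mathsf M_A\mathsf q/\sqrt n$ for time $|a|/\gamma$;
3. apply $-\mathsf H_0$ for time $s$.

The middle Hamiltonian is a sum of three-body terms of norm $O(n^{-2})$, so its strength per qubit is bounded. The total duration is $O(\log n+\nu^{-1/4})=O(\nu^{-1/4})$.

Suppose that the reference vector starts at $\sum_lg_l\psi_l$, where each $g_l$ is a product of at most three operators $e^{\imath b\mathsf q}$ or $e^{\imath b\mathsf p}$ with $b$ bounded. During the first and third pulses, let it follow the Hamiltonian exactly. During the second, take
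$$
\mathsf W_s\sum_le^{-\imath ul\mathsf q}g_l\psi_l,
$$
where $u$ runs from $0$ to $a$ at speed $\gamma$.

We have $\mathsf W_s^\dagger(\mathsf M_A\mathsf q/\sqrt n)\mathsf W_s=\gamma\mathsf M_A\tilde{\mathsf q}$. With $g=e^{-\imath ul\mathsf q}g_l$, the defect per unit of $u$ is therefore bounded by the sum over $l$ of the norms of
$$
(\mathsf M_A\tilde{\mathsf q}-l\mathsf q)g\psi_l=\tilde{\mathsf q}\,g(\mathsf M_A-l)\psi_l+l(\tilde{\mathsf q}-\mathsf q)g\psi_l.
$$
By (17), (18) and (21), this is at most $Cm^4\sqrt\nu$. The path ends at $\sum_le^{-\imath al\mathsf q}g_l\psi_l$. A conditional displacement along $\mathsf p$ is obtained in the same way, with the sign of $\mathsf H_0$ reversed.

Now displace by $\pi/4$ along $\mathsf q$, by $1$ along $\mathsf p$, by $-\pi/4$ along $\mathsf q$ and by $-1$ along $\mathsf p$. By (20), a jump of norm at most $Cm^{3/2}/n$ then takes the reference vector to $\sum_le^{\imath\pi l^2/2}\psi_l$. Applying the Hamiltonian $\mathsf N_A$ for time $\pi/2$ gives $\psi_0+\psi_1-\psi_2$.

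At all times, the reference vector is a sum of three vectors, each obtained from some $\psi_l$ by a unitary commuting with $\mathsf K$. Lemma 2 gives the energy bound. $\square$

### C.4 Running the circuit

Each gate starts and ends with a unit reference vector $\psi\in\mathcal C$. Up to a global phase, a $Z$ rotation is generated by $\mathsf N_{A_i}$ with no defect. A controlled-$Z$ gate is Lemma 3 with $A=A_i\cup A_{i'}$.

For an $X$ rotation, let $\mathsf H_i=\mathsf b_i+\mathsf b_i^\dagger$. Then $\mathsf H_i\psi=X_i\psi+\zeta$, where $X_i$ is the logical Pauli operator and $\zeta=\mathsf b_i^\dagger\mathsf N_{A_i}\psi$ has two excitations in $A_i$. We cancel $\zeta$ as follows.

1. Apply $\mathsf H_i$ for a short time $h$, with reference path $\psi-\imath u\mathsf H_i\psi$ for $0\le u\le h$.
2. Apply Lemma 3 with $A=A_i$. The reference vector becomes $\psi-\imath h(X_i\psi-\zeta)$.
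3. Apply $\mathsf H_i$ again for time $h$, with reference path $\psi-\imath h(X_i\psi-\zeta)-\imath u\mathsf H_i\psi$.

The path ends at $\psi-2\imath hX_i\psi$, and we jump to $e^{-2\imath hX_i}\psi$. Outside step 2, all reference vectors are tame, and the defect is $O(h^2)$ by (16). Any $X$ rotation is obtained from $\lceil\nu^{-1/4}\rceil$ repetitions with $h=O(\nu^{1/4})$.

The whole circuit uses Lemma 3 at most $Cm\nu^{-1/4}$ times. Therefore
$$
T\le Cm\nu^{-1/2}=o(n),\qquad\alpha\le Cm^5\nu^{1/4},\qquad\beta\le Cm^3\nu^{1/2}.
$$
By Lemma 1, the error is at most $Cm^5\nu^{1/4}\le C\nu^{1/8}=Cn^{-\delta/80}$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Part 1 follows from Fact 3 and Theorem 2, applied with $\delta/2$. Membership in BQP follows from the efficient quantum simulation of few-body master equations with polynomially bounded rates and duration [27]. It remains to prove hardness, and we may assume $\delta\le1$.

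*Explicit slow modes.* Let $r=\lfloor n^{\delta/8}\rfloor$ and $\ell=\lfloor\mathrm{diam}/(3r)\rfloor$. If $\ell=0$, then $K_c\le9r^2n^{-\delta}$, and the indicator vectors of single nodes satisfy (15).

Otherwise, choose nodes $x_1,\dots,x_r$ at spacing $3\ell$ along a longest geodesic, and put
$$
f_i(j)=\max\{n^{-\mathrm{dist}(j,x_i)/\ell}-1/n,\,0\}.
$$
These functions have disjoint supports and norm at least $1/2$. Along an edge whose endpoint $j$ is the closer one to $x_i$, the function $f_i$ changes by at most $(f_i(j)+1/n)\log n/\ell$. Since the degree is bounded,
$$
K_c\frac{f_i^\top\mathsf Qf_i}{\|f_i\|^2}\le\frac{CK_c\log^2n}{\ell^2}\le Cn^{-\delta}r^2\log^2n\le\nu.
$$
Normalizing the $m$ functions with the smallest supports gives (15). So the pulses of Appendix C can be computed in polynomial time. Rounding them to rational data causes a negligible error.

*The circuit.* Take an instance of a BQP problem with answer $l\in\{0,1\}$. Amplify the success probability, copy the answer and uncompute [28]. For any fixed $\varepsilon_0>0$, this gives a circuit of polynomial size $m$ that maps $|0^m\rangle$ to within $\varepsilon_0$ of $|l\,0^{m-1}\rangle$, up to a phase. Construct a sufficiently large member of the family with $n\ge m^{400/\delta}$, and run the pulses of Appendix C from $|0^n\rangle$. At the end, let the reference path jump to $\psi_l=(\mathsf b_1^\dagger)^l|0^n\rangle$, up to that phase. This adds at most $\varepsilon_0$ to the defect.

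*Macroscopic readout.* Apply one conditional displacement by $1$ along $\mathsf p$, with $A=A_1$. The reference vector becomes $\xi=e^{-\imath l\mathsf p}\psi_l$. By (17) and (19), $\|\xi\|_+$ is bounded by an absolute constant and $\langle\xi,\mathsf q\xi\rangle=2l+O(1/n)$.

Finally, apply $\mathsf H_0$ for a time $s$ with $e^s=\gamma_0\sqrt n$. By (18),
$$
\Big\langle\mathsf W_s\xi,\ \frac1n\sum_j\sigma_x^{(j)}\,\mathsf W_s\xi\Big\rangle=\gamma_0\big(2l+O(\gamma_0^2)+O(1/n)\big),
$$
with absolute implied constants. Fix a rational $\gamma_0$ so that the term $O(\gamma_0^2)$ has modulus at most $1/4$, and take $\varepsilon_0=\gamma_0/64$. The total time is still at most $n$. For large $n$, Lemma 1 gives
$$
\big|\mathrm{tr}\big(\sigma_x\bar\rho(T)\big)-2l\gamma_0\big|\le\gamma_0/4+8\varepsilon_0+o(1)\le\gamma_0/2.
$$
Hence the mean-state problem determines $l$. $\blacksquare$
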